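# Necessary and Sufficient Conditions for the SLLN and for Consistency in Stochastic Programs

Claude

*Autonomous unpublished manuscript*

For any measurable stochastic program on a Polish decision space, the optimal values obtained from i.i.d. samples are shown either to converge almost surely, possibly to $+\infty$, or to be almost surely unbounded below. No integrability, compactness or entropy condition is imposed. Necessary and sufficient conditions are found for the consistency of minimizers and, for lower semicontinuous costs, for the epigraphical strong law with a limit that omits $-\infty$. They rest on an extension of Spitzer's test from half-lines to arbitrary convex sets. For lower semicontinuous convex programs in finite dimensions, linear recourse included, the conditions become explicit integral tests.

## 1. Introduction

We study the stochastic program

$$\underset{x\in X}{\text{minimize}}\quad (Ef)(x)=\int_\Xi f(x,\xi)\,P(d\xi) \tag{$*$}$$

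together with its sampled versions

$$\underset{x\in X}{\text{minimize}}\quad F_n(x)=\frac1n\sum_{i=1}^n f(x,\xi_i), \tag{$**$}$$

where the $\xi_i$ are independent with distribution $P$. The optimal value of $(**)$ is denoted by $v_n$.

Artstein and Wets [1] asked three questions about this pair. Does $F_n$ epi-converge to $Ef$? Is a solution of $(*)$ nearly optimal in $(**)$ for all large $n$? Is the same true uniformly over a set of approximate solutions? They gave sufficient conditions, all of which include a local integrable minorant for $f$, and counterexamples for the last two questions. Our aim is to answer the three questions by conditions that are both necessary and sufficient.

An integrable bound has been part of this subject since Wald's proof [25] of the consistency of maximum likelihood. Kiefer and Wolfowitz [14] impose it on groups of observations. Huber [11] first divides the cost by a function of the decision. Perlman [19] combines these devices, and studies necessity under dominance assumptions. A criterion of another kind, under topological and continuity assumptions, is given in [5]. The characterizations of uniform and one-sided uniform convergence in Talagrand [22] and Vapnik [24, Chapter 3] concern classes with integrable envelopes. Yet a very favorable scenario need not be bounded by anything integrable. It only has to be offset by the other scenarios in the sample.

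We use the fact that each of the three questions reduces to asking whether the empirical distribution eventually stays in certain convex sets. Section 2 shows that, for any convex set, this happens exactly when the *first* entrance time has a finite mean. It also happens exactly when $\sum p_n/n<\infty$, where $p_n$ is the probability of being outside the set at time $n$.

In Section 3 we deduce that $v_n$ converges almost surely as soon as it is bounded below. For lower semicontinuous costs we then find the exact replacement for the integrable minorant: locally, the number of further scenarios needed to offset one scenario must have a finite mean. Section 4 treats the consistency of minimizers and of approximations.

In this generality the conditions involve the law of a stopping time. The closing section turns them, for convex programs on $\mathbb R^d$, into tests on truncated expectations of the cost. It also gives a linear recourse model with bounded data in which the test produces a sharp threshold.

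## 2. Empirical Distributions in a Convex Set

Throughout, $(\Xi,\Sigma,P)$ is a complete probability space and its powers carry the completed product σ-fields. We write $a\wedge b=\min(a,b)$, and $(j,k]$ for the set of integers $\{j+1,\dots,k\}$.

Let $\mathcal C$ be a convex set of finitely supported probability distributions on $\Xi$. A finite nonempty set $S$ of indices is *good* if $|S|^{-1}\sum_{i\in S}\delta_{\xi_i}\in\mathcal C$, and *bad* otherwise. By convexity, a disjoint union of good sets is good. We assume only that "$(0,n]$ is good" is a measurable event for each $n$. Put

$$p_n=\operatorname{Prob}\{(0,n]\text{ is bad}\},$$

$$T=\inf\{n\ge1:(0,n]\text{ is good}\},\qquad L=\sup\{n\ge1:(0,n]\text{ is bad}\},$$

with $\inf\emptyset=\infty$ and $\sup\emptyset=0$.

When $\mathcal C$ is a half-space, the next theorem is the classical fluctuation theory of Sparre Andersen and Spitzer; see [21], [9, Chapter XII] and, for the moments, [13]. That theory uses the fact that the complement of a half-space is also convex. We adapt three of its devices: cyclic shifts, time reversal, and the algebraic factorization in Wendel [26]. For random walks in cones and their asymptotic directions see [7] and [18]. We know of no earlier form of the theorem for general convex sets.

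**Theorem 2.1.** *The following are equivalent.*

(a) $L<\infty$ *with positive probability.*

(b) $L<\infty$ *almost surely.*

(c) $ET<\infty$.

(d) $\sum_n p_n/n<\infty$.

*Moreover,*

$$1+\sum_{n\ge1}\frac{p_n}{n}\ \le\ ET\ \le\ \exp\Big(\sum_{n\ge1}\frac{p_n}{n}\Big),\qquad \operatorname{Prob}\{L\ge n\}\le E(T;\,T>n). \tag{2.1}$$

*For each $r>0$, the conditions $EL^r<\infty$, $ET^{r+1}<\infty$ and $\sum n^{r-1}p_n<\infty$ are equivalent.*

**Proof.** *Step 1.* We claim that if $(0,k]$ is bad, then some cyclic shift of $\xi_1,\dots,\xi_k$ has only bad initial segments.

Suppose not, and place the indices on a circle. Every position $j$ then begins a good arc, of some length $\ell(j)\le k$. The map $j\mapsto j+\ell(j) \pmod k$ has a periodic orbit. The arcs along this orbit wind around the circle a whole number of times, so they cover all indices equally often. The empirical distribution of $(0,k]$ is therefore a convex combination of those of good arcs. This contradiction proves the claim.

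Fix $n\le m$. For $n\le k\le m$, let $D_k$ be the event that $(0,k]$ is bad and $(0,l]$ is good for $k<l\le m$. These events are disjoint, and $D_k$ is invariant under permutations of the first $k$ observations. The claim gives

$$\operatorname{Prob}(D_k)\le k\operatorname{Prob}(D_k\cap\{T>k\}).$$

Summing over $k$,

$$\operatorname{Prob}\{(0,k]\text{ is bad for some }n\le k\le m\}\le E(T\wedge m;\,T>n). \tag{2.2}$$

For $m=n$ this reads $p_n\le n\operatorname{Prob}\{T>n\}$, which yields the lower bound on $ET$. Letting $m\to\infty$ yields the last inequality in (2.1). Thus (c) implies (b) and (d).

*Step 2.* We show that (a) implies (c). Let

$$R=\{n\ge1:(j,n]\text{ is bad for all }0\le j<n\}.$$

Reversing the first $n$ observations gives $\operatorname{Prob}\{n\in R\}=\operatorname{Prob}\{T>n\}$. Hence $ET=1+E|R|$.

The $k$th element $\sigma$ of $R$ is a stopping time. If $n\in R$ and $n>\sigma$, then $n-\sigma$ belongs to the set $R$ formed from $\xi_{\sigma+1},\xi_{\sigma+2},\dots$. Consequently

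$$\operatorname{Prob}\{|R|\ge k+l\}\le\operatorname{Prob}\{|R|\ge k\}\operatorname{Prob}\{|R|\ge l\}.$$

Since $|R|\le L$, condition (a) provides an $l$ with $\operatorname{Prob}\{|R|\ge l\}<1$. So $|R|$ has geometric tails, and $ET<\infty$.

*Step 3.* We prove the upper bound on $ET$, which shows that (d) implies (c). Fix $\xi_1,\dots,\xi_n$. Work in the commutative real algebra generated by $z_1,\dots,z_n$ with $z_i^2=0$, where all the series below are finite sums. Write $z^S=\prod_{i\in S}z_i$ and $s=z_1+\dots+z_n$. Then

$$-\log(1-s)=\sum_{S\ne\emptyset}(|S|-1)!\,z^S=g+b,$$

where $g$ collects the good sets and $b$ the bad ones. Therefore $(1-s)e^b=e^{-g}$. Disjoint unions of good sets are good, so $e^{-g}$ has coefficient zero at every bad set.

Let $\beta(S)$ be the coefficient of $z^S$ in $e^b$. We have $\beta\ge0$, $\beta(\emptyset)=1$, and

$$\beta(S)=\sum_{i\in S}\beta(S\setminus\{i\})\qquad\text{for bad }S.$$

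Let $\alpha(S)$ count the orderings of $S$ all of whose nonempty initial segments are bad. It satisfies the same recursion on bad sets, vanishes on good sets, and has $\alpha(\emptyset)=1$. By induction, $\alpha\le\beta$.

The expectation of $\alpha((0,n])$ is $n!\operatorname{Prob}\{T>n\}$. The number $\beta((0,n])$ is the sum of $\prod_B(|B|-1)!$ over the partitions of $(0,n]$ into bad blocks $B$. Disjoint blocks are independent, so the exponential formula gives $E\beta((0,n])=n!\,b_n$, where

$$\sum_{n\ge0}b_nu^n=\exp\Big(\sum_{k\ge1}\frac{p_k}{k}u^k\Big).$$

Thus $\operatorname{Prob}\{T>n\}\le b_n$, and summation gives the bound.

*Step 4.* The last inequality in (2.1) gives $EL^r\le ET^{r+1}$. Since $p_n\le\operatorname{Prob}\{L\ge n\}$, finiteness of $EL^r$ implies $\sum n^{r-1}p_n<\infty$. Under the latter condition, $(b_n)$ is proportional to a compound Poisson distribution whose jumps have a finite $r$th moment. Then $\sum n^rb_n<\infty$, and so $ET^{r+1}<\infty$. □

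We shall also need the fact that all long stretches of the sample are good, wherever they begin.

**Lemma 2.2.** *Suppose that $ET<\infty$. Almost surely, for every $\epsilon>0$ and all large $n$, every interval $(j,k]\subset(0,n]$ with $k-j\ge\epsilon n$ is good.*

**Proof.** It suffices to treat a fixed $\epsilon$. Choose an integer $M\ge6/\epsilon$. For $m$ a power of $2$, consider the intervals $(j,t]$ and $(t,k]$ with $t\in\{m,2m,\dots,Mm\}$ and with length between $m$ and $Mm$. Apply (2.2) forward and backward from each $t$. The probability that one of these intervals is bad is at most $2M^2m\operatorname{Prob}\{T>m\}$. This is summable over the powers of $2$, so almost surely all of them are good for large $m$.

Given a large $n$, choose $m$ with $Mm/2<n\le Mm$. An interval in $(0,n]$ of length at least $\epsilon n$ has length at least $3m$. It therefore splits, at some $t$, into two intervals of the preceding kind. □

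## 3. An Exact Law of Large Numbers

We first show that sampled values which are bounded below must converge. We then localize this fact and determine when the epigraphical law holds.

From now on $X$ is a complete separable metric space, and $f:X\times\Xi\to(-\infty,\infty]$ is measurable for the product of the Borel field with $\Sigma$. Any function with this measurability is called an *integrand*. The events defined below by quantifying over Borel subsets of $X$ are measurable by the projection theorem [4, Theorem III.23]. We use the usual convention that $(Ef)(x)=+\infty$ whenever $f^+(x,\cdot)$ is not integrable.

For a nonempty Borel set $N\subset X$ and a real number $c$, put

$$v_n(N)=\inf_{x\in N}F_n(x),\qquad T(N,c)=\inf\{n\ge1:v_n(N)\ge c\}.$$

The inequality $v_n(N)\ge c$ confines the empirical distribution to a convex set. By Theorem 2.1 we may define, with $\sup\emptyset=-\infty$,

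$$c^*(N)=\sup\{c:ET(N,c)<\infty\}=\sup\Big\{c:\sum_n\frac1n\operatorname{Prob}\{v_n(N)<c\}<\infty\Big\}. \tag{3.1}$$

For a single decision, the convergence in the next theorem follows from a theorem of Kesten [12]. When $v_1(N)$ has an integrable negative part, it follows from Kingman's theorem [16]. Here $Ev_n(N)$ may equal $-\infty$ for every $n$.

**Theorem 3.1.** *For every integrand, $\liminf v_n(N)=c^*(N)$ almost surely. If $c^*(N)>-\infty$, then $v_n(N)\to c^*(N)$ almost surely.*

**Proof.** By Theorem 2.1, if $c<c^*(N)$ then almost surely $v_n(N)\ge c$ for all large $n$. If $c>c^*(N)$ then almost surely $v_n(N)<c$ infinitely often. This proves the first assertion.

Suppose that $c^*(N)>-\infty$. After adding a constant to $f$ we may assume that $\mu=ET(N,0)<\infty$. Apply the stopping rule $T(N,0)$ repeatedly, each time to the observations not yet used. This gives times $0=T_0<T_1<\cdots$ with $T_k/k\to\mu$, and i.i.d. random functions

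$$G_j(x)=\sum_{T_{j-1}<i\le T_j}f(x,\xi_i),$$

which are nonnegative on $N$.

Fix $0<\epsilon<1$, and put $k=\lfloor(1-\epsilon)n/\mu\rfloor$ and $l=\lceil(1+\epsilon)n/\mu\rceil$. Then $T_k/n\to1-\epsilon$ and $T_l/n\to1+\epsilon$. By Lemma 2.2, the sums of $f(x,\xi_i)$ over $(T_k,n]$ and over $(n,T_l]$ are eventually nonnegative on $N$. Almost surely, therefore, for all large $n$,

$$\sum_{j=1}^{k}G_j(x)\ \le\ nF_n(x)\ \le\ \sum_{j=1}^{l}G_j(x)\qquad\text{for all }x\in N. \tag{3.2}$$

The variables $W(i,k)=\inf_N\sum_{i<j\le k}G_j$ form a nonnegative, stationary, superadditive family. If they are integrable, Kingman's theorem states that $W(0,k)/k$ converges almost surely in $[0,\infty]$. If one is not, the scalar strong law applied to disjoint groups gives $W(0,k)/k\to\infty$. Take infima in (3.2), divide by $n$, and let $\epsilon$ tend to $0$ along a sequence. It follows that $v_n(N)$ converges. □

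**Remark 3.2.** Independence cannot be weakened even to one-dependence. Let $\zeta_i\ge0$ be i.i.d. and finite, with infinite mean. The averages of $\zeta_{i+1}-\zeta_i$ have lower limit $0$ and upper limit $+\infty$.

We turn to epi-convergence. With $B(x,\delta)$ the open ball, define

$$F_-(x)=\lim_{\delta\downarrow0}\liminf_n v_n(B(x,\delta)),\qquad F_+(x)=\lim_{\delta\downarrow0}\limsup_n v_n(B(x,\delta)).$$

The sequence $F_n$ epi-converges to $F$ when $F_-=F_+=F$.

The law of Artstein and Wets [1, Theorem 2.3] is as follows. If $f(\cdot,\xi)$ is lower semicontinuous, and each point has a neighborhood on which $f(x,\xi)\ge\alpha(\xi)$ with $\alpha$ integrable, then $F_n$ epi-converges to $Ef$ almost surely. We use it only for nonnegative integrands. Related laws are in King and Wets [15], Hess [10] and, for ergodic samples, Korf and Wets [17]. A stronger mode of convergence, under integrable Lipschitz bounds and structural conditions, is studied by Tian and Royset [23].

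To state our condition, let $\xi_0$ be one more independent observation. For nonnegative integrands $a$ and $b$ on $N\times\Xi$, with $a$ finite, define the *recovery time*

$$\tau(a,b)=\inf\Big\{n\ge0:\ a(x,\xi_0)\le\sum_{i=1}^nb(x,\xi_i)\ \text{ for all }x\in N\Big\}.$$

We write $\tau_N$ for $\tau(f^-,1+f^+)$ formed on $N$. Comparing one negative term with a sum of positive ones is the idea behind the scalar results of Erickson [8] and Pruitt [20]. The following lemma carries out the comparison for all decisions at once.

**Lemma 3.3.** *If $E\tau(a,b)<1$, then almost surely, for all large $n$,*

$$\sum_{i=1}^na(x,\xi_i)\le\sum_{i=1}^nb(x,\xi_i)\qquad\text{for all }x\in N.$$

**Proof.** Dominate $a(\cdot,\xi_1)$ by the shortest possible initial sum of $b(\cdot,\xi_2),b(\cdot,\xi_4),\dots$. Dominate $a(\cdot,\xi_3)$ in the same way, starting from the first unused even index, and continue. The numbers of terms used, $\tau_1,\tau_2,\dots$, are independent copies of $\tau(a,b)$. By the strong law,

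$$\tau_1+\dots+\tau_{\lceil n/2\rceil}\le\lfloor n/2\rfloor$$

for large $n$. The sum of $a$ over the odd indices up to $n$ is then dominated by the sum of $b$ over the even indices up to $n$. Exchange the two parities and add. □

**Theorem 3.4.** *Suppose that $f(\cdot,\xi)$ is lower semicontinuous for every $\xi$. Let $X_0$ be the open set of points having a neighborhood $N$ with $E\tau_N<\infty$. Then almost surely*

$$F_-=F_+=Ef>-\infty\ \text{ on }X_0,\qquad F_-=-\infty\ \text{ on }X\setminus X_0. \tag{3.3}$$

*In particular, the following are equivalent.*

(a) *$Ef>-\infty$ everywhere, and $F_n$ epi-converges to $Ef$ almost surely.*

(b) *With positive probability, $F_->-\infty$ everywhere.*

(c) *Every point has a neighborhood $N$ with $E\tau_N<\infty$.*

(d) *Every point has a neighborhood $N$ such that $\sum_n n^{-1}\operatorname{Prob}\{v_n(N)<c\}<\infty$ for some real $c$.*

**Proof.** We first show that $x_0\in X_0$ if and only if $c^*(N)>-\infty$ for some neighborhood $N$ of $x_0$.

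Suppose that $c^*(N)>-K$ for an integer $K\ge1$. Compute $T=T(N,-K)$ from the sequence $\xi_0,\xi_1,\dots$. For $x\in N$,

$$f^-(x,\xi_0)\le KT+\sum_{i=1}^{T-1}f^+(x,\xi_i)\le\sum_{i=1}^{KT}\big(1+f^+(x,\xi_i)\big).$$

Hence

$$E\tau_N\le K\,ET(N,-K)<\infty. \tag{3.4}$$

Conversely, suppose that $E\tau_N<\infty$ for a neighborhood $N$ of $x_0$. Let $\tau^k$ be $\tau((f^--k)^+,1+f^+)$ formed on $N_k=N\cap B(x_0,1/k)$. Then $\tau^k\le\tau_N$. For each $\xi_0$, lower semicontinuity makes $f(\cdot,\xi_0)$ bounded below near $x_0$, so $\tau^k=0$ for large $k$. By dominated convergence, $E\tau^k<1$ for some $k$. Lemma 3.3 now gives $v_n(N_k)\ge-k-1$ for all large $n$, so $c^*(N_k)>-\infty$.

It follows that every open set meeting $X\setminus X_0$ has $c^*=-\infty$. Theorem 3.1, applied to the members of a countable base, gives the second part of (3.3).

The set $X_0$ is a countable union of open sets $N$ with $c^*(N)>-\infty$. Fix one, normalize $f$ as in the proof of Theorem 3.1, and form the functions $G_j$. They are i.i.d., nonnegative and lower semicontinuous on $N$, which is itself a Polish space. By the law of Artstein and Wets their averages epi-converge to $EG_1$. Taking infima over small balls in (3.2), we get

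$$\frac{1-\epsilon}{\mu}EG_1\le F_-\le F_+\le\frac{1+\epsilon}{\mu}EG_1\qquad\text{on }N.$$

Thus $F_-=F_+=EG_1/\mu\ge0$ on $N$, almost surely.

It remains to identify this function. For a fixed $x\in N$, (3.2) and the scalar strong law give $F_n(x)\to EG_1(x)/\mu$. If the limit is finite, then $f(x,\xi_n)/n\to0$ almost surely. By the Borel–Cantelli lemma $f(x,\cdot)$ is integrable, and the limit is $(Ef)(x)$. If the limit is infinite, $f^+(x,\cdot)$ cannot be integrable, and $(Ef)(x)=+\infty$.

This proves (3.3). The equivalences follow from it, the first part of the proof, and (3.1). □

**Remark 3.5.** A minorant $\alpha$ on $N$ gives $\tau_N\le\lceil\alpha^-(\xi_0)\rceil$. So the hypothesis of [1] is the case in which the constant term of $1+f^+$ does all the offsetting.

In the other direction, the inequality defining $\tau=\tau(a,b)$ survives when each term on its right is truncated at $t=a(x,\xi_0)$. Whenever $E(\tau\mid\xi_0)<\infty$, Wald's identity gives

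$$t\le E(\tau\mid\xi_0)\int_\Xi\big(b(x,\xi)\wedge t\big)\,P(d\xi). \tag{3.5}$$

In particular $f^-(x,\xi_0)\le E(\tau_N\mid\xi_0)\,(1+(Ef^+)(x))$ on $N$. Where $Ef^+$ is locally bounded, the integrable minorant is therefore necessary. Example 5.7 shows that it is not necessary in general.

## 4. Consistency of Minimizers and of Approximations

Let $Y\subset X$ be a nonempty Borel set such that $f(\cdot,\xi)$ is finite on $Y$ for almost every $\xi$. The largest loss from using a decision in $Y$ for the problem $(**)$ is

$$\Delta_n(Y)=\sup_{y\in Y}F_n(y)-\inf_{x\in X}F_n(x).$$

In the terminology of [1], $x^*$ is an *asymptotic $\epsilon$-minimizer* if $\limsup\Delta_n(\{x^*\})\le\epsilon$. A minimizer of $(*)$ is *consistent* if this holds almost surely with $\epsilon=0$. *Uniform consistency of approximations* is the same inequality for a set $Y$ of approximate minimizers. One theorem covers both notions, and it needs no semicontinuity.

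**Theorem 4.1.** *Either $\Delta_n(Y)$ converges almost surely to a finite constant, or $\limsup\Delta_n(Y)=\infty$ almost surely. For $\epsilon\ge0$ the following are equivalent.*

(a) $\limsup\Delta_n(Y)\le\epsilon$ *almost surely.*

(b) *For each $\eta>0$, the first $n$ with $\Delta_n(Y)\le\epsilon+\eta$ has a finite mean.*

(c) *For each $\eta>0$, $\ \sum_n n^{-1}\operatorname{Prob}\{\Delta_n(Y)>\epsilon+\eta\}<\infty$.*

**Proof.** The sampled optimal value of the integrand $f(x,\xi)-f(y,\xi)$ over $X\times Y$ is $-\Delta_n(Y)\le0$. Apply Theorem 3.1 and (3.1). □

For instance, consistency in probability is automatically almost sure if, for each $\eta$, the error probabilities are $O((\log n)^{-2})$. The constant limit need not be zero: it equals $1$ in Example 3.1 of [1].

The opposite question, whether sampled solutions approach those of $(*)$, has a similar answer when posed in Wald's form. Fix $x^*$ with $f(x^*,\cdot)$ almost surely finite, and a closed set $X^*$ containing $x^*$. Let $M_n=\{x:F_n(x)\le F_n(x^*)\}$. In maximum likelihood estimation, $M_n$ consists of the parameters at least as likely as the true one.

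**Theorem 4.2.** *The following are equivalent.*

(a) *Almost surely, $\operatorname{dist}(x_n,X^*)\to0$ for every sequence $x_n\in M_n$.*

(b) *For each $\delta>0$, the first $n$ for which $M_n$ lies in the $\delta$-neighborhood $U_\delta$ of $X^*$ has a finite mean.*

(c) *For each $\delta>0$, $\ \sum_n n^{-1}\operatorname{Prob}\{M_n\not\subset U_\delta\}<\infty$.*

**Proof.** The inclusion $M_n\subset U_\delta$ says that $F_n(x)-F_n(x^*)>0$ for every $x\notin U_\delta$. This confines the empirical distribution to a convex set, so Theorem 2.1 applies. □

On a compact space, a single recovery time decides between consistency and unbounded values.

**Theorem 4.3.** *Suppose that $X$ is compact and that $f(\cdot,\xi)$ is lower semicontinuous.*

(a) *If $E\tau_X<\infty$, then almost surely $v_n\to\min Ef$ and every cluster point of solutions of $(**)$ solves $(*)$. Each $\epsilon$-minimizer of $(*)$ with finite cost is almost surely an asymptotic $\epsilon$-minimizer.*

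(b) *If $E\tau_X=\infty$, then $X_0\ne X$, and $\liminf v_n=-\infty$ almost surely.*

**Proof.** In case (a), $X_0=X$, so $F_n$ epi-converges to $Ef$. Let $x_n$ solve $(**)$, and let $x_{n_k}\to x$. Then

$$(Ef)(x)\le\liminf_k v_{n_k}\le\limsup_n v_n\le\inf Ef.$$

Every subsequence of $x_n$ has a cluster point, so the first assertion follows. The second follows by applying the scalar strong law at the $\epsilon$-minimizer.

In case (b), (3.4) gives $c^*(X)=-\infty$, so $\liminf v_n=-\infty$. If $X_0$ were all of $X$, finitely many sets $N$ with $c^*(N)>-\infty$ would cover $X$, which is a contradiction. □

## 5. Convex Programs and Linear Recourse

In this section $X=\mathbb R^d$. A *convex integrand* is an integrand that is convex and lower semicontinuous in $x$. Constraints, including random ones, are expressed by the value $+\infty$. Neither the feasible set nor the solution set is assumed bounded.

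For nonnegative integrands $a$ and $b$, with $a$ finite, define

$$J[a,b](\xi)=\sup_{x:\,a(x,\xi)>0}\ \frac{a(x,\xi)}{\int_\Xi\big(b(x,\xi')\wedge a(x,\xi)\big)P(d\xi')},$$

with $\sup\emptyset=0$ and $t/0=\infty$. This function is measurable, and it is at least $1$ wherever it is not $0$.

**Theorem 5.1.** *Let $h$ be a convex integrand, and put $m(x,t)=E(h^+(x,\cdot)\wedge t)$. In order that, almost surely,*

$$\inf_x\sum_{i=1}^nh(x,\xi_i)\ge0\qquad\text{for all large }n, \tag{5.1}$$

*it is necessary and sufficient that the following two conditions hold.*

(A) *There is a $\mu\ge1$ such that $E(h^-(x,\cdot)\wedge t)\le(1-\mu^{-1})\,m(x,\mu t)$ for all $x$ and all $t>0$.*

(B) $E\,J[h^-,h^+]<\infty$.

For a single decision, (B) is Erickson's integral test [8]. For $h(x,\xi)=\langle x,\xi\rangle$ restricted to the dual of a closed convex cone, the theorem tells when an arbitrary random walk in $\mathbb R^d$ eventually stays in that cone.

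We prepare the proof with two lemmas. The first applies, to randomly chosen level sets, the count of essential constraints used by Clarkson [6] and by Calafiore and Campi [2], [3].

**Lemma 5.2.** *Let $D\subset\mathbb R^\nu$ be nonempty, closed and convex. Let $\varphi:D\times\Xi\to[0,1]$ be measurable, with $\{z:\varphi(z,\xi)\ge u\}$ closed and convex for $0<u<1$. Suppose that $E\varphi(z,\cdot)\le p<1$ on $D$, and put*

$$e_n=E\sup_{z\in D}\prod_{i=1}^n\varphi(z,\xi_i).$$

*Then*

$$e_n\le\binom n\nu p^{n-\nu}\quad(n\ge\nu),\qquad \sum_{n\ge0}e_n\le\frac{2\nu+3}{1-p}.$$

**Proof.** Let $U_i$ be uniform on $(0,1)$, independent of each other and of the sample. Put $C_i=\{z\in D:\varphi(z,\xi_i)\ge U_i\}$, and let $q_n$ be the probability that $C_1\cap\dots\cap C_n\ne\emptyset$. Given the sample, a point $z$ lies in this intersection with probability $\prod\varphi(z,\xi_i)$. Hence $e_n\le q_n$.

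Let $n\ge\nu$. When $C_1,\dots,C_{n+1}$ intersect, let $z^*$ be their common point of least norm. Call an index essential if removing its set changes that point. Apply Helly's theorem to these sets and the open ball of radius $|z^*|$ about the origin. Some collection of at most $\nu$ of the $C_i$ has no common point in the ball. No index outside that collection is essential.

By symmetry, the probability that the sets intersect and $n+1$ is not essential is at least $(1-\nu/(n+1))q_{n+1}$. On this event the least-norm point of $C_1\cap\dots\cap C_n$ lies in the independent set $C_{n+1}$. Therefore

$$\Big(1-\frac\nu{n+1}\Big)q_{n+1}\le p\,q_n.$$

Iteration from $q_\nu\le1$ gives the first bound. With $\theta=1-p$ and $n\ge n_0=\lceil2\nu/\theta\rceil$, we have $q_{n+1}\le(1-\theta/2)q_n$. So $\sum e_n\le n_0+2/\theta$, which gives the second. □

**Lemma 5.3.** *Let $g$ and $b\ge0$ be convex integrands, and let $J=J[g^-,b](\xi_0)$. For every positive integer $M$,*

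$$J\le E\big(\tau(g^-,b)\mid\xi_0\big),\qquad E\big(\tau(Mg^-,b)\mid\xi_0\big)\le4M(2d+3)J.$$

**Proof.** The first inequality is (3.5). For the second, fix $\xi_0$; we may assume that $1\le J<\infty$. On the closed convex set $D_k=\{x:g(x,\xi_0)\le-1/k\}$, put

$$a(x)=-g(x,\xi_0),\qquad \varphi(x,\xi)=\Big(1-\frac{b(x,\xi)}{a(x)}\Big)^+.$$

For $0<u<1$, the inequality $\varphi\ge u$ is equivalent to $b(x,\xi)+(1-u)g(x,\xi_0)\le0$, which defines a closed convex set. Also $E\varphi(x,\cdot)\le1-1/J$.

If $\sum_{i\le n}b(x,\xi_i)<a(x)/2$, then $\prod_{i\le n}\varphi(x,\xi_i)>1/2$. The probability that this happens for some $x\in D_k$ is thus at most $2e_n$. Sum over $n$, use Lemma 5.2, and let $k\to\infty$. We obtain

$$E\big(\tau(g^-/2,b)\mid\xi_0\big)\le2(2d+3)J.$$

Repeating this recovery $2M$ times with fresh observations dominates $Mg^-(\cdot,\xi_0)$. □

**Proof of Theorem 5.1.** Write $J=J[h^-,h^+]$.

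*Necessity.* Let $T$ be the first $n\ge1$ at which the inequality in (5.1) holds. By Theorem 2.1, $\mu=ET<\infty$. When $T$ is computed from $\xi_0,\xi_1,\dots$, we have $\tau(h^-,h^+)\le T-1$. Lemma 5.3 gives (B).

For (A), fix $x$ and $t$, and let $S_n$ be the random walk with steps $Z_i=\max(h(x,\xi_i),-t)$ and $S_0=0$. The first $n\ge1$ with $S_n\ge0$ has a mean $\mu'\le\mu$. Let $K$ be the number of times $n\ge1$ at which $S_n$ reaches a strict new minimum. The reversal in Step 2 of Theorem 2.1 gives $1+EK=\mu'$. By the strong Markov property $K$ is geometric, so

$$\operatorname{Prob}\{K\ge k\}=(1-1/\mu')^k.$$

If $\mu'=1$, then $Z_1\ge0$ almost surely and there is nothing to prove. Otherwise let $W=-\inf_{n\ge0}S_n$. Then $W\le tK$, and $W>0$ exactly when $K\ge1$. Hence $E(W\mid W>0)\le t\mu'$.

We have $W=(W'-Z_1)^+$, where $W'$ is a copy of $W$ independent of $Z_1$. The variable $W'-W=(W'\wedge Z_1^+)-Z_1^-$ has mean zero. The function $m(x,\cdot)$ is concave and nondecreasing, and vanishes at $0$. By Jensen's inequality,

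$$E(h^-(x,\cdot)\wedge t)=E\,m(x,W')\le(1-1/\mu')\,m(x,\mu't)\le(1-1/\mu)\,m(x,\mu t).$$

*Sufficiency.* Take $\mu$ from (A) and an integer $M\ge2\mu$. By (B), choose $K\ge1$ with $4M(2d+3)E(J;J>K)<1$. Lemmas 5.3 and 3.3 show that almost surely, for large $n$ and all $x$,

$$\sum_{i\le n}h^-(x,\xi_i)\,1_{\{J(\xi_i)>K\}}\le\frac1M\sum_{i\le n}h^+(x,\xi_i).$$

It therefore suffices to prove (5.1) for

$$h_1=(1-M^{-1})h^+-h^-1_{\{J\le K\}}.$$

For $t>0$ and $z=(x/t,1/t)\in\mathbb R^{d+1}$, put $H(z,\xi)=h(x,\xi)/t$. This is the perspective of $h$, so it is convex and lower semicontinuous on $\{z_{d+1}>0\}$. Define

$$\psi(z,\xi)=(1-M^{-1})(H^+\wedge\mu)-(H^-\wedge1)\,1_{\{J(\xi)\le K\}}.$$

Its values lie in $[-1,\mu]$. For each $\xi$ it is a continuous nondecreasing function of $H$. Its lower level sets are therefore convex and relatively closed.

Suppose that $\sum_{i\le n}h_1(x,\xi_i)<0$ for some $x$. Let $t=\max_{i\le n}h_1^-(x,\xi_i)$, attained at $i=j$, and let $z=(x/t,1/t)$. Then $\psi(z,\xi_i)\le h_1(x,\xi_i)/t$ for all $i\le n$, and $\psi(z,\xi_j)=-1$. Consequently

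$$J(\xi_j)\le K,\qquad H(z,\xi_j)\le-1,\qquad \sum_{i\ne j}\psi(z,\xi_i)<1. \tag{5.2}$$

We bound the probability that such a $z$ exists, given $\xi_j$ with $J(\xi_j)\le K$. Let $z=(x/t,1/t)$ be any point with $H(z,\xi_j)\le-1$, and put $a=h^-(x,\xi_j)\ge t$. By concavity,

$$\frac{m(x,\mu t)}t\ge\frac{m(x,t)}t\ge\frac{m(x,a)}a\ge\frac1K.$$

Condition (A) now gives

$$E\psi(z,\cdot)\ge\Big(\frac1\mu-\frac1M\Big)\frac{m(x,\mu t)}t\ge\kappa,\qquad\text{where }\kappa=\frac1{2\mu K}.$$

Let $\lambda=\kappa/(2\mu^2)$ and $\rho=1-\lambda\kappa/2<1$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, we get $Ee^{-\lambda\psi(z,\cdot)}\le\rho$.

Apply Lemma 5.2 with $\nu=d+1$, $\varphi=e^{-\lambda(\psi+1)}$ and $p=e^{-\lambda}\rho$, on the closed convex sets $\{z:H(z,\xi_j)\le-1,\ z_{d+1}\ge1/k\}$, and let $k\to\infty$. The last inequality in (5.2) implies $\prod_{i\ne j}\varphi(z,\xi_i)>e^{-\lambda n}$. For $n>\nu$, the conditional probability is thus at most

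$$e^{\lambda n}\binom{n-1}{\nu}p^{\,n-1-\nu}\le Cn^\nu\rho^n,$$

with $C$ independent of $n$ and $\xi_j$. Sum over $j\le n$ and apply the Borel–Cantelli lemma. □

**Corollary 5.4.** *Let $f$ be a convex integrand, and let $c^*$ be the supremum of the numbers $c$ for which $f-c$ satisfies* (A) *and* (B). *Then almost surely $\liminf v_n=c^*$, and $v_n\to c^*$ unless $c^*=-\infty$.*

*If $v=\inf Ef$ is finite, then $v_n\to v$ almost surely if and only if $f-c$ satisfies* (A) *and* (B) *for every $c<v$. If $v$ is also attained, this is necessary and sufficient for the consistency of any minimizer.*

**Proof.** Theorems 2.1 and 5.1 identify $c^*$ with $c^*(X)$, so Theorem 3.1 applies. The scalar strong law gives $\limsup v_n\le v$, and $F_n(x^*)\to v$ at a minimizer $x^*$. □

For the epigraphical law one integral is enough. For a closed ball $N$, let $J_N$ be $J[f^-,1+f^+]$ with the supremum restricted to $N$.

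**Corollary 5.5.** *For a convex integrand, the conditions of Theorem 3.4 hold if and only if $EJ_N<\infty$ for every closed ball $N$.*

**Proof.** Apply Lemma 5.3 with $g$ equal to $f$ on $N$ and to $+\infty$ elsewhere. It gives

$$EJ_N\le E\tau_N\le4(2d+3)\,EJ_N. \tag{5.3}$$

This proves sufficiency. If $X_0=X$, then Theorem 4.3(b), applied on the compact set $N$, shows that $E\tau_N<\infty$. □

Consider now the two stage linear recourse model, in which

$$f(x,\xi)=\langle c,x\rangle+\inf\{\langle q(\xi),z\rangle:\ W(\xi)z=d(\xi)+T(\xi)x,\ z\ge0\}$$

for $Ax=b$, $x\ge0$, and $f=+\infty$ otherwise. Assume only that the data are measurable and that the infimum is never $-\infty$. Then $f$ is polyhedral in $x$ and a Borel function of $x$ and the data, so it is a convex integrand.

In [1] consistency is obtained on compact sets of decisions, under integrable dual feasibility. Corollary 5.4 decides it on the whole feasible set, with a random recourse matrix, without moment conditions, and without relatively complete recourse. We close with two examples, written in inequality form. Both have bounded data.

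**Example 5.6.** Let $u$ be uniform on $(0,1)$. For $x_1\ge0$ and $0\le x_2\le1$, let

$$f(x,u)=x_2+\min\{z\ge0:\ uz\ge1-x_2-ux_1\}.$$

The costs are nonnegative, so integrable dual feasibility holds [1, Remark 5.2]. The expected cost is infinite for $x_2<1$ and equals $1$ for $x_2=1$. Every sampled problem has value $0$, attained with $x_2=0$ and $x_1$ large. Thus no minimizer is consistent. Accordingly, (A) fails for $f-c$ when $0<c<1$, as one sees by taking $x_2=0$ and $x_1\to\infty$.

**Example 5.7.** Fix $\beta\ge2$ and $\gamma>1$. Let $\xi=(\theta,u)$, where $\theta$ is uniform on $\{0,1\}$ and $u$ is independent and uniform on $(0,1)$. For $x\in N=[0,1]$, let

$$f(x,\xi)=\begin{cases}\min\{z:\ u^\gamma z\ge x\}=xu^{-\gamma},&\theta=0,\\[2pt] \min\{z:\ u^\beta z\ge-x,\ u^\beta z\ge x-2u\}=(|x-u|-u)u^{-\beta},&\theta=1.\end{cases}$$

For each $x$ the cost is bounded below in $\xi$. For all values of the parameters, $(Ef)(0)=0$ and $(Ef)(x)=+\infty$ for $x>0$.

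A scenario $(1,u)$ has cost $-u^{1-\beta}$ at $x=u$, so there is no integrable minorant near $0$. Grouping observations does not help. Combining this scenario with $n-1$ others whose second coordinates exceed $1/2$ shows that $Ev_n=-\infty$ for every $n$.

We compute the test. Clearly $J_N(0,u)=0$. For $\xi=(1,u)$ we have $f^-(x,\xi)\le xu^{-\beta}$, and an independent scenario costs at least $xu^{-\beta}$ with probability at least $u^{\beta/\gamma}/2$. Hence $J_N(1,u)\le2u^{-\beta/\gamma}$, which is integrable if $\gamma>\beta$.

For the opposite bound take $x=u$ and $a=u^{1-\beta}$. Treating the constant and the two kinds of scenarios separately,

$$\frac1aE\big((1+f^+(x,\cdot))\wedge a\big)\le u^{\beta-1}+\frac{\gamma}{2(\gamma-1)}u^{\beta/\gamma}+\frac u4.$$

If $\gamma\le\beta$, the right side is at most a constant times $u$, and $J_N$ is not integrable.

By (5.3) and Theorems 3.4 and 4.3, when $\gamma>\beta$ the epigraphical law holds, the minimizer $0$ is consistent, and the sampled solutions converge to it almost surely. When $\gamma\le\beta$, the expected cost function is the same, but $\liminf v_n=-\infty$ almost surely.
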